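\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cg}[1]{\mathcal{#1}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{The cost in degrees of freedom of making a conditional independence model smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional independence model for a strictly positive contingency table may have singularities. Colombi and Forcina proposed to remove them by enlarging the model, one marginal at a time, so that some statements hold in selected contexts only. We ask what fraction of the degrees of freedom, that is of the codimension, can be kept. Once its statements are split into pairwise ones, every model has an explicit context specific relaxation which is smooth everywhere and keeps at least one quarter. No larger constant can be guaranteed by log-linear constraints imposed one marginal at a time under the rank condition of their method, whatever marginals and replacements are chosen. If any supermodel is allowed and smoothness is required only under complete independence, the best constant is one half. For lists compatible with an ordering of the variables, one half is attained with smoothness everywhere. If the statements are not split, every smooth model obtained by discarding contexts may keep a fraction which is exponentially small in the number of variables.
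\end{abstract}
\end{frontmatter}

\section{Introduction}

The usual chi-squared theory for a model of discrete data requires the model to be smooth, and takes its codimension as the number of degrees of freedom. A list of conditional independencies is known to define a smooth model when it can be written as zero constraints in a hierarchical and complete marginal log-linear parameterization (HCMP); see \citet{BR}, \citet{RBN} and \citet{FLM}. Further smooth models were found by \citet{For}, \citet{Ev} and \citet{NCo}. However, two statements are enough to produce singularities \citep{Dr}.

\citet{CF} suggested replacing a singular model by a larger smooth one. They process the marginals in sequence. When an interaction has to be constrained in a marginal although an earlier one already determines it, they release a set of higher order interactions, called a replacement. The independence statement then survives only in some contexts, that is, for some configurations of its conditioning variables. They prove the required rank condition under complete independence and conjecture that their models are smooth everywhere. Context specific independencies are also treated by \citet{Ho}, \citet{RLL} and \citet{NCa}, and smooth supermodels are used for latent variable models by \citet{ER}.

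An enlargement of this kind is useful only if it retains a good part of the hypothesis, since the saturated model is always a smooth supermodel. We know of no earlier result which guarantees that a fixed fraction of the degrees of freedom can be retained, or which limits the fraction that a method can guarantee. In this paper we give both kinds of result, for three classes of enlargements. Suppose that the variables declared to be independent have at least $q\ge2$ categories, and put $\rho=1-1/q$.

The first class, which we call sequential, contains the models defined by zero constraints in a HCMP and the models of Colombi and Forcina, for any replacement satisfying their rank condition. Here the best constant is exactly $\rho^2$, which is $1/4$ for binary data. It is attained by a context specific model which is smooth everywhere and can be reconstructed without iteration. The matching example is a model for which a different smooth relaxation keeps nearly all the degrees of freedom, so the loss is caused by working one marginal at a time.

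The second class contains all supermodels. If smoothness is required under complete independence, as in the results proved by Colombi and Forcina, we find the optimum for every model and show that the best constant is exactly $\rho$, which is $1/2$ for binary data. For two wide families of lists the same constant is attained with smoothness everywhere. We do not know whether this is possible for all lists.

The third class is obtained by discarding contexts from the statements as they were given, without first splitting them into statements about pairs of variables. Here there is no positive constant. The best guarantee for $k$ statements has order $1/k$, and the fraction kept can be exponentially small in the number of variables. None of our results depends on the conjecture mentioned above.

Section 2 fixes the notation and gives two bounds on dimensions. Sections 3, 4 and 5 deal with the three classes in turn. Numbered items of \citet{CF} refer to the arXiv version.

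\section{Notations and preliminary results}

Let $X_j$, $j\in V=\{1,\dots,d\}$, take values in $\{0,\dots,r_j\}$, with $r_j\ge1$. We write $\cg X_M$ for the set of configurations of $X_M$, $N=|\cg X_V|$, and $p_M$ for the marginal of $p$ in $M$. All distributions are strictly positive, and $\pi^0$ is the uniform one. Braces are omitted from small sets. The \emph{weight} of an interaction $v\subseteq V$ is its number of parameters, $w(v)=\prod_{j\in v}r_j$, with $w(\emptyset)=1$. The weight of a family is the sum of the weights of its members, so the subsets of $M$ have total weight $|\cg X_M|$.

If a family $\cg F$ is closed under adding the element $b$, then
\begin{equation}\label{eq:up}
w(\{v\in\cg F: b\in v\})\ \ge\ \frac{r_b}{r_b+1}\,w(\cg F),
\end{equation}
because adding $b$ to the sets which lack it is injective and multiplies weights by $r_b$. This is the simplest case of the inequality of \citet{Ha}.

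\subsection{Interactions and mean parameters}

Let $\pi$ be a distribution of complete independence. We denote by $W_v(\pi)$ the span of the products $\prod_{j\in v}g_j(x_j)$ whose factors have mean zero under $\pi$, and put $W_v=W_v(\pi^0)$. These spaces have dimensions $w(v)$ and form an orthogonal decomposition of $L^2(\pi)$. For $g_v\in W_v(\pi)$,
\begin{equation}\label{eq:marg}
p=\pi\Big(1+\sum_{v\ne\emptyset}g_v\Big)\quad\Longrightarrow\quad
p_M=\pi_M\Big(1+\sum_{\emptyset\ne v\subseteq M}g_v\Big).
\end{equation}
We put $\chi_j=1$ if $x_j=0$ and $\chi_j=-1$ otherwise, and $\chi_v=\prod_{j\in v}\chi_j$.

The support of a configuration $x$ is $\supp x=\{j:x_j\ne0\}$. The \emph{mean parameters} of a non-empty interaction $v$ are the $w(v)$ probabilities $\mu(x)=P(X_v=x_v)$ with $\supp x=v$. Together they are affine coordinates on the simplex, and $p_M$ is an affine function of those with $v\subseteq M$. In any coding, a linear function of the log-linear parameters of $M$ has the form $\sum f(x_M)\log p_M(x_M)$, where $f$ is a \emph{contrast}, meaning that $\sum f=0$.

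\subsection{Relaxations and their degrees of freedom}

A conditional independence model $\cg M$ is the set of distributions satisfying a non-empty list of statements $A\ci B\mid C$, with $A,B,C$ disjoint and $A,B$ non-empty. A variable which occurs in some $A$ or $B$ is a \emph{response}. Throughout, every response has at least $q\ge2$ categories and $\rho=1-1/q$. The set $\cg M$ is semi-algebraic, and its degrees of freedom are $\df(\cg M)=N-1-\dim\cg M$.

A set is \emph{smooth at} a point if it is an embedded $C^1$ manifold near that point. The manifolds we construct are analytic.

\begin{definition}\label{de:rel}
A \emph{relaxation} of $\cg M$ is a set of distributions which contains $\cg M$ and is smooth at $\pi^0$. Its degrees of freedom are its codimension at $\pi^0$. A \emph{restriction} of a list is the model obtained by imposing each statement $A\ci B\mid C$ only given $X_C=c$, for $c$ in a chosen, possibly empty, subset of $\cg X_C$.
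\end{definition}

Thus our upper bounds will assume smoothness at one point only.

By the chain rule for mutual information, $\{a^1,\dots,a^{|A|}\}\ci\{b^1,\dots,b^{|B|}\}\mid C$ is equivalent to the statements
\begin{equation}\label{eq:split}
a^g\ci b^h\mid C\cup\{a^1,\dots,a^{g-1}\}\cup\{b^1,\dots,b^{h-1}\},
\qquad g\le|A|,\ h\le|B|.
\end{equation}
To \emph{split} a list is to replace each of its statements by these, in lexicographic order of $(g,h)$. This changes neither the model nor the responses. Hence every model is given by a \emph{pairwise list} $a_i\ci b_i\mid C_i$, $i=1,\dots,k$. For such a list let $m_i=a_ib_i\cup C_i$,
$$
\cg A_i=\{v: a_ib_i\subseteq v\subseteq m_i\},\qquad
\cg B_i=\{v: a_i\in v\subseteq m_i\},
$$
and put $\cg A=\bigcup\cg A_i$, $\cg B=\bigcup\cg B_i$ and $\tau=w(\cg A)$. The number $\tau$ counts the constrained log-linear parameters when repetitions in different marginals are ignored. The family $\cg B$ depends on which member of each pair is called $a_i$; the next lemma holds for every choice.

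\begin{lemma}\label{le:dim}
(i) Every relaxation of $\cg M$ has at most $\tau$ degrees of freedom. (ii) $\df(\cg M)\le w(\cg B)-(q-1)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Sequential relaxations}

\subsection{Setting up the framework}

\begin{definition}\label{de:seq}
A relaxation is \emph{sequential} if there are marginals $M_1,\dots,M_L$ such that:
\begin{itemize}
\item[(i)] it is defined by linear constraints on log-linear parameters, each constraint involving a single $M_\ell$;
\item[(ii)] for each $\ell$, the constraints in $M_\ell$ and the mean parameters which $M_\ell$ shares with earlier marginals have linearly independent differentials at $\pi^0$.
\end{itemize}
\end{definition}

The marginals need not be those of the statements, and their order is free. For zero constraints in a HCMP, condition (ii) follows from the mixed parameterization \citep[pp.~121--122]{BN}. The rank condition of \citet[Theorems 1 and 2]{CF} says that the inherited mean parameters and the log-linear parameters which they keep are local coordinates for $p_{M_\ell}$. Their models constrain only the latter parameters, and so are sequential too.

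\subsection{Description of the relaxation}

Take a pairwise list in any order. Let $\cg L_i$ be the family of subsets of $m_i$ which are not contained in any $m_j$ with $j<i$, and put
\begin{equation}\label{eq:S}
S_i=\{c\in\cg X_{C_i}:\ a_ib_i\cup\supp c\in\cg L_i\},\qquad
\cg D=\bigcup_i(\cg A_i\cap\cg L_i).
\end{equation}
Let $\cg S$ be the restriction which imposes the $i$th statement in the contexts of $S_i$. Assigning each interaction to the first marginal containing it is the rule of \citet{BR}. We use it to select contexts, and then solve the constraints for mean parameters, as \citet{DR} do for marginal independence.

\begin{theorem}\label{th:quarter}
The model $\cg S$ is smooth everywhere. The mean parameters of the interactions outside $\cg D$ map it diffeomorphically onto an open set, with a rational inverse. It is a sequential relaxation of $\cg M$, and its degrees of freedom are
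$$
w(\cg D)\ \ge\ \rho^2\df(\cg M)\ \ge\ \tfrac14\df(\cg M).
$$
\end{theorem}

\begin{proof}
Fix $i$. Write $P(s,t,c)=P(X_{a_i}=s,X_{b_i}=t,X_{C_i}=c)$, with $+$ denoting summation over an argument. Independence in the context $c$ is equivalent to
\begin{equation}\label{eq:cov}
P(s,t,c)-\frac{P(s,+,c)\,P(+,t,c)}{P(+,+,c)}=0,\qquad s,t\ge1 .
\end{equation}
Write $c'\succeq c$ if $c'$ agrees with $c$ on $\supp c$. This is a partial order, and $c\in S_i$, $c'\succeq c$ imply $c'\in S_i$. For $s,t\ge1$ we have $\mu(s,t,c)=\sum_{c'\succeq c}P(s,t,c')$. A unitriangular linear transformation therefore turns the equations (\ref{eq:cov}), $c\in S_i$, into
\begin{equation}\label{eq:solve}
\mu(s,t,c)=\sum_{c'\succeq c}\frac{P(s,+,c')\,P(+,t,c')}{P(+,+,c')},
\qquad s,t\ge1,\ c\in S_i .
\end{equation}
The left sides are exactly the mean parameters of $\cg A_i\cap\cg L_i$. The right sides depend only on mean parameters of sets $v\subseteq m_i$ with $v\notin\cg A_i$. Such a set is either outside $\cg D$ or in $\cg A_j\cap\cg L_j$ for some $j<i$.

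Applying (\ref{eq:solve}) for $i=1,\dots,k$ thus gives the mean parameters of $\cg D$ as rational functions of the others. The values of the others for which no denominator vanishes and the resulting table is positive form an open set. In mean coordinates $\cg S$ is the graph of a rational map over this set. This proves the first two claims and shows that the codimension is $w(\cg D)$.

The equations (\ref{eq:cov}) say that the log-odds ratios in the context $c$ vanish, which is a linear constraint on the log-linear parameters of $m_i$. The differentials at $\pi^0$ of these two forms of the constraint span the same space. The jacobian of (\ref{eq:solve}) with respect to the mean parameters of $\cg A_i\cap\cg L_i$ is the identity, and none of these parameters is shared with an earlier marginal. Hence $\cg S$ is sequential.

Finally, $\cg L_i$ is closed under adding $a_i$ and $b_i$. Two applications of (\ref{eq:up}) give $w(\cg A_i\cap\cg L_i)\ge\rho^2w(\cg L_i)$. The $\cg L_i$ are disjoint and their union contains $\cg B$, so $w(\cg D)\ge\rho^2w(\cg B)$. The bound follows from Lemma \ref{le:dim}(ii).
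\end{proof}

\begin{example}
For the list $1\ci2\mid34$, $1\ci2\mid35$, $1\ci2\mid345$, \citet[Section 4]{CF} keep the last statement for one configuration of $(X_4,X_5)$. The model $\cg S$ keeps it for $r_4r_5$ configurations.

The difference can be much larger. Let all variables be binary, $|Z|=n$ and $1\le r<n$. Impose $1\ci2\mid C$ for all $C\subset Z$ with $|C|\le r$, and then $1\ci2\mid Z$. If the last statement is to survive in some context, a valid replacement in the sense of their Definition 3 must replace $12$ by a set $12\cup h$ with $|h|>r$. Condition (iii) of that definition then leaves the interactions $12j$, $j\in h$, unconstrained. Only contexts with $X_h=0$ remain, and there are at most $2^{n-r-1}$ of them. The model $\cg S$ keeps every context with more than $r$ ones. For $r=\lfloor n/3\rfloor$ the two proportions tend to $0$ and $1$.
\end{example}

\subsection{Optimality of the constant}

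Let $V$ consist of $k$ disjoint triples $\{a_i,b_i,z_i\}$, where $a_i$ and $b_i$ have $q$ categories and $z_i$ is binary. Let $\cg M_k$ be the model
\begin{equation}\label{eq:Mk}
a_i\ci b_i\mid V\setminus\{a_i,b_i,z_i\},\qquad i=1,\dots,k,
\end{equation}
so that $m_i=V\setminus z_i$. A sequential relaxation could use any log-linear consequence of (\ref{eq:Mk}), in any marginal. The next lemma shows that there are none besides the statements themselves.

\begin{lemma}\label{le:only}
Let $f\ne0$ be a contrast on $\cg X_M$ such that $\sum f\log p_M=0$ for all $p\in\cg M_k$. Then $M=m_i$ for some $i$, and $f\in\bigoplus_{v\in\cg A_i}W_v$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:seq}
Every sequential relaxation of $\cg M_k$ has fewer than $\rho^2N$ degrees of freedom. However, the list (\ref{eq:Mk}) has a restriction which is smooth everywhere and has at least $\{1-(7/8)^k\}N$ degrees of freedom, and $\df(\cg M_k)$ is at least as large. Hence, for every $q$, the constant $\rho^2$ in Theorem \ref{th:quarter} is the best possible for sequential relaxations.
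\end{theorem}

\begin{proof}
Let $F_\ell$ be the space of contrasts constrained in $M_\ell$. The constraints are homogeneous because $\pi^0$ satisfies them. The differential of $\sum f\log p_{M_\ell}$ at $\pi^0$ is a multiple of $\delta\mapsto\sum_xf(x_{M_\ell})\delta(x)$. Under the same identification of differentials with functions modulo constants, the shared mean parameters span the sum of the $W_v$ for which $v\subseteq M_\ell$ is non-empty and lies in an earlier marginal. By Definition \ref{de:seq}(ii), $F_\ell$ projects injectively into the sum of the $W_v$ for which $v$ lies in no earlier marginal. It follows that all the constraints have independent differentials, so the relaxation has $\sum_\ell\dim F_\ell$ degrees of freedom.

By Lemma \ref{le:only} and this injectivity, $F_\ell=0$ unless $M_\ell$ is the first occurrence of some $m_i$. Number the triples in the order of these first occurrences. Then $\cg L_i=\{v: z_1,\dots,z_{i-1}\in v,\ z_i\notin v\}$, and the same two facts give
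$$
\dim F_\ell\le w(\cg A_i\cap\cg L_i)=2^{-i}\rho^2N .
$$
Summing over $i$ proves the first claim.

Say that triple $i$ is \emph{high} in a configuration if its three variables are all non-zero. Impose the $i$th statement in the contexts where no triple $j<i$ is high. For such a context $c$ and $s,t\ge1$, the constraints read
$$
p_{m_i}(s,t,c)=\frac{p_{m_i}(s,0,c)\,p_{m_i}(0,t,c)}{p_{m_i}(0,0,c)} .
$$
Let $x$ be the cell which extends $(s,t,c)$ by $x_{z_i}=1$. The equation expresses $p(x)$ rationally in terms of cells which are coordinatewise smaller. Every cell with a high triple arises in this way exactly once, through its first high triple.

The positive unnormalized solutions therefore form a graph over an open set of values of the cells without a high triple. There are $N(1-\rho^2/2)^k\le N(7/8)^k$ such cells. The graph is a cone, so it meets the hyperplane $\sum p=1$ transversally. Thus the restriction is a manifold of constant codimension at least $\{1-(7/8)^k\}N$. It contains $\cg M_k$, which gives the bound on $\df(\cg M_k)$.
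\end{proof}

\section{Arbitrary relaxations}

We now drop the requirement of being sequential. We first show that the bound $\tau$ of Lemma \ref{le:dim} is always attained, and then consider smoothness away from complete independence.

\subsection{The case of complete independence}

The contexts will be chosen by the following interpolation lemma. For binary variables its construction is the down-compression of a set system, as used by \citet{Al} and \citet{Fr}.

\begin{lemma}\label{le:int}
For every family $\cg N$ of subsets of $C$ there is a set $S(\cg N)\subseteq\cg X_C$ of size $w(\cg N)$ with the following property. For every distribution $\pi$ of complete independence, each function on $S(\cg N)$ has exactly one extension in $U_{\cg N}(\pi)=\bigoplus_{u\in\cg N}W_u(\pi)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:half}
Every pairwise list has a restriction which is smooth at all distributions of complete independence and has exactly $\tau$ degrees of freedom. This is the maximum over all relaxations, and
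\begin{equation}\label{eq:half}
\tau\ \ge\ \rho\,\{\df(\cg M)+q-1\}.
\end{equation}
For every $q$ there are models with arbitrarily large $\df(\cg M)$ for which (\ref{eq:half}) is an equality. Hence no class of relaxations can guarantee a fraction larger than $\rho$.
\end{theorem}

\begin{proof}
Let $\cg N_i=\{u\subseteq C_i: a_ib_i\cup u\notin\bigcup_{j<i}\cg A_j\}$, and impose the $i$th statement in the contexts of $S(\cg N_i)$. The number of equations (\ref{eq:cov}) is $\sum_ir_{a_i}r_{b_i}w(\cg N_i)=\tau$. At a distribution $\pi$ of complete independence, the differential of (\ref{eq:cov}) is $\delta\mapsto\sum_x f(x)\delta(x)$, where
$$
f=e_{st}\,1\{x_{C_i}=c\},\qquad
e_{st}=\big(1\{x_{a_i}=s\}-\pi_{a_i}(s)\big)\big(1\{x_{b_i}=t\}-\pi_{b_i}(t)\big).
$$
These functions lie in $\bigoplus_{v\in\cg A_i}W_v(\pi)$. They have mean zero, so the differentials are independent on the simplex if the functions are linearly independent.

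Suppose that a non-trivial combination vanishes, and let $i$ be the last statement involved. Its contribution is $\sum_{s,t}e_{st}h_{st}(x_{C_i})$, with each $h_{st}$ supported on $S(\cg N_i)$. The earlier contributions are orthogonal to $W_{a_ib_i\cup u}(\pi)$ for all $u\in\cg N_i$, so this one is too. Since the $e_{st}$ are a basis of $W_{a_ib_i}(\pi)$, each $h_{st}$ is orthogonal to $U_{\cg N_i}(\pi)$. By Lemma \ref{le:int}, this space contains a function equal to $h_{st}$ on $S(\cg N_i)$. Thus every $h_{st}$ is zero, a contradiction. The first claim follows from the implicit function theorem, and maximality is Lemma \ref{le:dim}(i).

To prove (\ref{eq:half}), name each pair so that $a_i<b_i$, and sort the list so that $a_1\le\dots\le a_k$. Let $\cg F_i=\cg B_i\setminus\bigcup_{j<i}\cg B_j$. This family is closed under adding $b_i$. Indeed, if $v\cup b_i\in\cg B_j$ with $j<i$, then $a_j\ne b_i$, so $a_j\in v$ and $v\in\cg B_j$. By (\ref{eq:up}), $w(\cg F_i\cap\cg A)\ge\rho\,w(\cg F_i)$. The $\cg F_i$ partition $\cg B$, so $\tau\ge\rho\,w(\cg B)$, and Lemma \ref{le:dim}(ii) gives (\ref{eq:half}).

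For equality, let $X_1$ and $X_2$ have $q$ categories, let $Z$ consist of $n$ binary variables, and consider
\begin{equation}\label{eq:cube}
1\ci2\mid Z,\qquad 1\ci2\mid Z\setminus j\quad(j\in Z).
\end{equation}
Here $\tau=(q-1)^22^n$. The first statement says that $p=\lambda(z)\alpha_z(x_1)\beta_z(x_2)$ for distributions $\lambda$, $\alpha_z$ and $\beta_z$. A mixture of the tables $\alpha_z\otimes\beta_z$ and $\alpha_{z'}\otimes\beta_{z'}$ differs from the product of its margins by a positive multiple of $(\alpha_z-\alpha_{z'})\otimes(\beta_z-\beta_{z'})$. This classical identity \citep[see][]{Bi} shows that the other statements hold if and only if $\alpha_z=\alpha_{z'}$ or $\beta_z=\beta_{z'}$ along every edge $zz'$ of the cube $\cg X_Z$.

The model is therefore a finite union of pieces, one for each colouring of the edges with two colours. If the two spanning subgraphs of a colouring have $k_1$ and $k_2$ connected components, its piece has dimension $2^n-1+(q-1)(k_1+k_2)$. Spanning forests of the two subgraphs together connect the cube, so $(2^n-k_1)+(2^n-k_2)\ge2^n-1$. Hence $k_1+k_2\le2^n+1$, with equality when only one colour is used. It follows that $\df(\cg M)=(q-1)(q2^n-1)$, which gives equality in (\ref{eq:half}).
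\end{proof}

\begin{example}
The singular binary model $1\ci24$, $2\ci4\mid13$ of \citet{Dr} splits into $1\ci2$, $1\ci4\mid2$ and $2\ci4\mid13$. Here $\cg N_3=\{\emptyset,3,13\}$, and the construction discards only the context $X_1=X_3=1$. The replacement in \citet[Example 9]{CF} discards both contexts with $X_3=1$.
\end{example}

\subsection{The general case}

For many lists the model $\cg S$ of Section 3, which is smooth everywhere, already attains the constant $\rho$. Call a pairwise list \emph{ordered} if the variables can be numbered so that the largest element of each $m_i$ belongs to its pair. We then call that element $a_i$ and sort the list so that $a_1\le\dots\le a_k$. Call an arbitrary list \emph{separated} if there are three disjoint sets of variables containing, respectively, all its sets $A$, all its sets $B$ and all its sets $C$. After splitting, the five motivating examples of \citet[Section 3.1]{CF} are all ordered, and (\ref{eq:cube}) is both ordered and separated.

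\begin{theorem}\label{th:glob}
(i) For an ordered list, $\cg S$ has at least $\rho\{\df(\cg M)+q-1\}$ degrees of freedom. (ii) For the splitting of a separated list, $\cg S$ has exactly $\tau$ degrees of freedom, so no relaxation has more.
\end{theorem}

\begin{proof}
(i) Let $v\in\cg B\cap\cg L_i$. Then $v\in\cg B_j$ for some $j\ge i$, and $a_j\in v\subseteq m_i$ gives $a_j\le a_i\le a_j$. Hence $\cg B\cap\cg L_i=\{v\in\cg L_i:a_i\in v\}$, a family closed under adding $b_i$. By (\ref{eq:up}), $w(\cg A_i\cap\cg L_i)\ge\rho\,w(\cg B\cap\cg L_i)$. Now sum over $i$ and apply Lemma \ref{le:dim}(ii).

(ii) Let $v\in\cg A$, and let $A\ci B\mid C$ be the first of the original statements with $v\subseteq A\cup B\cup C$. By separation, $v$ meets both $A$ and $B$. The first statement in (\ref{eq:split}) whose marginal contains $v$ is the one where $g$ and $h$ are the largest indices with $a^g\in v$ and $b^h\in v$. So $v\in\cg D$, and $\cg D=\cg A$.
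\end{proof}

\begin{remark}
For arbitrary lists and arbitrary relaxations which are smooth everywhere, Theorems \ref{th:quarter} and \ref{th:half} place the best constant between $\rho^2$ and $\rho$. We have not determined it. By Theorem \ref{th:seq}, any improvement on $\rho^2$ must use relaxations which are not sequential.
\end{remark}

\section{Context specific restrictions of the original statements}

So far the statements were split before any context was discarded. We now show that no positive constant is possible without this step. Discarding a context of a statement about large sets of variables releases many constraints, and a conflict over a single pair can force us to do so.

\begin{lemma}\label{le:events}
Consider statements $1\ci B_i\mid C_i$ on binary variables, where $2\in B_i$ for all $i$ and the $C_i$ are distinct subsets of a set $Z$ disjoint from $\{1\}\cup\bigcup B_i$. If a restriction of this list is smooth at $\pi^0$, then the events $\{X_{C_i}=c\}$ which it retains have linearly independent indicator functions.
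\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:block}
(i) Every list of $k$ statements has a restriction which is smooth everywhere and has at least $\df(\cg M)/(2k)$ degrees of freedom.

(ii) For every $k$ there is a list of $k$ statements on binary variables such that every restriction which is smooth at $\pi^0$ has at most $4\df(\cg M)/(k+1)$ degrees of freedom.

(iii) For every $n$ there is a list on $3n+2$ binary variables such that every restriction which is smooth at $\pi^0$ has at most $(4/5)^{n-1}\df(\cg M)$ degrees of freedom.
\end{theorem}

\begin{proof}
(i) A single statement defines a smooth model with $e=(|\cg X_A|-1)(|\cg X_B|-1)|\cg X_C|$ degrees of freedom. After splitting, it contributes to $\cg B$ the subsets of $A\cup B\cup C$ which meet $A$, and their weight is at most $2e$. Keep the statement with the largest $e$, discard the others, and apply Lemma \ref{le:dim}(ii).

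The lists for (ii) and (iii) will be of the form in Lemma \ref{le:events}, with all $B_i$ of the same size $b$. They are separated, so Theorems \ref{th:quarter} and \ref{th:glob}(ii) place $\cg M$ in a manifold of codimension $\tau$. Hence $\df(\cg M)\ge\tau$. On the other hand, suppose that a restriction is smooth at $\pi^0$ and retains $R$ contexts in all. It contains every distribution for which $P(X_1=0\mid X_{B_i}=y,X_{C_i}=c)=1/2$ for all retained $(i,c)$ and all $y$. These are $2^bR$ linear equations satisfied by $\pi^0$, so the restriction has at most $2^bR$ degrees of freedom.

(ii) Let $Z=\{z_1,\dots,z_k\}$ and take the statements $1\ci\{2,y_i\}\mid Z\setminus z_i$. The indicators of all contexts are orthogonal to $\chi_Z$, so Lemma \ref{le:events} gives $R\le2^k-1$. Hence at most $4(2^k-1)$ degrees of freedom are kept. The family $\cg A$ has $2^k-1$ members without any $y_i$, and $2^k$ members containing each $y_i$. Thus $\tau=(k+1)2^k-1$, and the bound follows.

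(iii) Take variables $1$, $2$ and $y_j,y_j',z_j$, $j=1,\dots,n$. For every $u\subseteq\{1,\dots,n\}$ impose
$$
1\ci\{2\}\cup\{y_j:j\in u\}\cup\{y_j':j\notin u\}\ \mid\ \{z_j:j\in u\}.
$$
Here $b=n+1$ and Lemma \ref{le:events} gives $R\le2^n$, so at most $2\cdot4^n$ degrees of freedom are kept. A set lies in one of the marginals if and only if it meets each triple in $\emptyset$, $y_j$, $z_j$, $y_jz_j$ or $y_j'$. Of the $2\cdot5^n$ such sets which contain $1$, only $2^n$ contain no other response. Hence $\tau=2\cdot5^n-2^n\ge\frac85\,5^n$, and the bound follows.
\end{proof}

By Theorems \ref{th:half} and \ref{th:glob}(ii), the models in (ii) and (iii) have context specific relaxations which are smooth everywhere and keep more than half of the degrees of freedom, once their statements are split.

\section*{Appendix}
\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{le:dim}]
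(i) Let $v\notin\cg A$ be non-empty and $g\in W_v$. For each $i$, either $v\not\subseteq m_i$ or $v$ misses one of $a_i,b_i$. By (\ref{eq:marg}), the marginal of $\pi^0(1+\varepsilon g)$ in $m_i$ is constant in $x_{a_i}$ or in $x_{b_i}$. So this distribution lies in $\cg M$ for small $|\varepsilon|$. The tangent space of any relaxation at $\pi^0$ therefore contains all these $W_v$, whose total dimension is $N-1-\tau$.

(ii) Let $\pi$ be a distribution of complete independence. The positive tables $\pi(1+\sum g_v)$, where $g_v\in W_v(\pi)$ and the sum is over non-empty $v\notin\cg B$, form a set of dimension $N-1-w(\cg B)$. By (\ref{eq:marg}), in each of them $X_{a_i}$ is independent of $X_{m_i\setminus a_i}$ and has distribution $\pi_{a_i}$. They therefore lie in $\cg M$. Thus $p\mapsto p_{a_1}$ maps $\cg M$ onto a simplex of dimension $r_{a_1}\ge q-1$, and all its fibres have dimension at least $N-1-w(\cg B)$. By the dimension formula for semi-algebraic maps, $\dim\cg M\ge N-1-w(\cg B)+q-1$.
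\end{proof}

\begin{proof}[Proof of Lemma \ref{le:only}]
The contrasts $f$ on $\cg X_M$ with $\sum f\log p_M=0$ on $\cg M_k$ form a space which is invariant under permutations of the categories of each variable. The $W_v$ are irreducible and pairwise non-isomorphic under this group, so the space is a sum of some of them. Fix a non-empty $v\subseteq M$, and suppose that there is no $i$ with $M=m_i$ and $v\in\cg A_i$. It suffices to find a family of distributions in $\cg M_k$ along which the component of $\log p_M$ in $W_v$ is not constant.

Let $\pi$ be a distribution of complete independence with $\pi_j(0)=1/2$ for all $j$. Under $\pi$ the $\chi_j$ are independent fair signs; all expectations below refer to $\pi$. We use distributions $p=\pi\phi$, for which $p_M=\pi_ME(\phi\mid X_M)$. Note that $\chi_v$ has a non-zero component in $W_v$, since none of its factors is constant.

Let $J=\{j:v\in\cg A_j\}$. If $J$ is empty, take $\phi=1+\varepsilon\chi_v$. This gives a member of $\cg M_k$, as in the proof of Lemma \ref{le:dim}(i), and $\log p_M=\log\pi_M+\varepsilon\chi_v+O(\varepsilon^2)$.

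Now let $J\ne\emptyset$. Say that a sign $\chi_e$ is \emph{hidden} from $M$ if $e\not\subseteq M$. We define a sum $H$ of signs in which the number of terms hidden from $M$ is different from one. Start with $\sum_{j\in J}\chi_{z_j}$, and take this as $H$ if it has the property. Otherwise exactly one term $\chi_{z_i}$ is hidden. Then $M\subseteq m_i$, and $M\ne m_i$ by assumption, so there is a variable $y\ne z_i$ outside $M$. Let $l$ be the index of its triple. We have $l\notin J$, for otherwise $a_l,b_l\in v\subseteq M$, and $y=z_l$ would give a second hidden term. Exchanging the names $a_l$ and $b_l$ if necessary, assume $y\ne b_l$. Add to the sum the term $\chi_{\{y,z_l\}\setminus v}$, which involves $y$ and so is hidden from $M$.

In both cases the terms of $H$ involve distinct triples, and $H$ involves no variable of $v$ and no $b_j$. Put $u=v\cap\{a_1,\dots,a_k\}$, $u'=v\setminus u$ and
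$$
\phi=1+\varepsilon H(\chi_u+\chi_{u'})+\varepsilon^2(H^2-1)\chi_v .
$$
This function has mean one and is positive for small $|\varepsilon|$. For $M'\supseteq v$, let $\nu$ be the number of terms of $H$ hidden from $M'$, and $H'$ the sum of the other terms. Then $E(H\mid X_{M'})=H'$ and $E(H^2\mid X_{M'})=H'^2+\nu$. Therefore
\begin{equation}\label{eq:fac}
E(\phi\mid X_{M'})=(1+\varepsilon H'\chi_u)(1+\varepsilon H'\chi_{u'})+\varepsilon^2(\nu-1)\chi_v .
\end{equation}

We check the $j$th statement of (\ref{eq:Mk}) in three cases.
\begin{itemize}
\item If $j\in J$, apply (\ref{eq:fac}) with $M'=m_j$. Here $\nu=1$, the first factor does not involve $b_j$, and the second does not involve $a_j$.
\item If $z_j\in v$, then $z_j\in u'$ and $E(\phi\mid X_{m_j})=1+\varepsilon H\chi_u$, which does not involve $b_j$.
\item If $j\notin J$ and $z_j\notin v$, one of $a_j,b_j$ is not in $v$. Apply (\ref{eq:fac}) with $M'=m_j$. Any term of $H$ on triple $j$ involves $z_j$ and is hidden, so (\ref{eq:fac}) does not involve the missing variable.
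\end{itemize}
In each case the statement holds, so $p\in\cg M_k$.

Finally apply (\ref{eq:fac}) with $M'=M$, where $\nu\ne1$:
$$
\log p_M=\log\pi_M+\log(1+\varepsilon H'\chi_u)+\log(1+\varepsilon H'\chi_{u'})+\varepsilon^2(\nu-1)\chi_v+O(\varepsilon^3).
$$
Choose $j\in J$. The second and third terms do not involve $b_j\in v$ and $a_j\in v$ respectively, so they have no component in $W_v$. The fourth term then shows that the component of $\log p_M$ in $W_v$ varies with $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:int}]
We use induction on $|C|$. If $C$ is empty, let $S(\cg N)$ be empty or the single configuration, according as $\cg N$ is empty or not. Otherwise choose $j\in C$, put $\cg N_0=\{u\in\cg N:j\notin u\}$ and $\cg N_1=\{u\setminus j: j\in u\in\cg N\}$, and define
$$
S(\cg N)=\big(S(\cg N_0\cup\cg N_1)\times\{0\}\big)\cup
\big(S(\cg N_1)\times\{1,\dots,r_j-1\}\big)\cup
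\big(S(\cg N_0\cap\cg N_1)\times\{r_j\}\big).
$$
Its size is $w(\cg N_0)+r_jw(\cg N_1)=w(\cg N)=\dim U_{\cg N}(\pi)$. So it is enough to show that a function $g\in U_{\cg N}(\pi)$ which vanishes on $S(\cg N)$ is zero.

Write $g=\sum_{u\in\cg N_0\cup\cg N_1}g_u$, where $g_u(\cdot,l)\in W_u(\pi)$ for each category $l$ of $X_j$. If $u\notin\cg N_1$, then $g_u$ does not depend on $l$. If $u\notin\cg N_0$, then $\sum_l\pi_j(l)g_u(\cdot,l)=0$. The induction hypothesis at $l=0$ gives $g_u(\cdot,0)=0$ for all $u$, so $g_u=0$ for $u\notin\cg N_1$. At $l=1,\dots,r_j-1$ it now gives $g_u(\cdot,l)=0$ for all $u$, so $g_u=0$ also for $u\notin\cg N_0$. The remaining terms have $u\in\cg N_0\cap\cg N_1$, and they vanish by the hypothesis at $l=r_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:events}]
The retained events are distinct subcubes $K$ of $\cg X_Z$. Suppose that $\sum_K\lambda_K1_K=0$ non-trivially, and let $K_0$ be maximal under inclusion among the events with $\lambda_K\ne0$. Choose $z,z'\in K_0$ which differ in every coordinate not fixed by $K_0$. Any subcube containing both points contains $K_0$. So $K_0$ is the only event with $\lambda_K\ne0$ which contains both.

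Let $g=\chi_1\,1\{x_Z=z\}$ and $g'=\chi_2\,1\{x_Z=z'\}$. For small $|\varepsilon|$, both $\pi^0(1+\varepsilon g)$ and $\pi^0(1+\varepsilon g')$ satisfy all the statements. By smoothness, the restriction contains a curve $p_\varepsilon=\pi^0\{1+\varepsilon(g+g')\}+o(\varepsilon)$. Along this curve $X_1$ and $X_2$ are independent given each retained event, so
$$
0=\sum_K\lambda_KE_\varepsilon(\chi_1\chi_21_K)
=\sum_K\lambda_K\frac{E_\varepsilon(\chi_11_K)\,E_\varepsilon(\chi_21_K)}{p_\varepsilon(K)}
=\frac{\lambda_{K_0}}{4^{|Z|}\,\pi^0(K_0)}\,\varepsilon^2+o(\varepsilon^2).
$$
This contradicts $\lambda_{K_0}\ne0$.
\end{proof}

\end{document}
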